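# Tight Trade-offs Between Space and Memory Traffic for Counting Triangles in Streaming Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The summary that a streaming algorithm keeps in order to count triangles is often much larger than fast memory. We determine, up to polylogarithmic factors, how much data must then move between fast and slow memory. Consider one pass over $m$ edges that form about $T$ triangles. Reading the stream and computing in cache are free, and the cache is smaller than $m/T$ by at least a sufficiently large polylogarithmic factor.

For graphs of maximum degree $\Delta\ge\log m$ and space $m\Delta/T\le S\le m/T^{2/3}$, the optimal traffic is $\tilde\Theta\big(m^{3/2}/(T\sqrt S)\big)$. Without a degree bound the cost is higher, even when the triangles are nearly disjoint. For $T=m^\alpha$ with $0<\alpha<1$, every algorithm that uses the optimal $\tilde O(m/T)$ space has traffic $\tilde\Omega(m)$, essentially the cost of copying the whole stream to memory.

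For graphs of logarithmic degree, we also find the trade-off for every fixed connected subgraph with at least two edges, and the communication that processors need to count triangles in any number of rounds. The lower bounds are unconditional. They apply to randomized, adaptive algorithms and assume nothing about how edges are encoded.

## 1 Introduction

Triangle counting is a basic tool of network analysis and a standard test case for graph streaming. Its space complexity is well understood. For $m$ edges, $T$ triangles and maximum degree $\Delta$, neighborhood sampling uses $\tilde O(m\Delta/T)$ space [PTTW13]. When the triangles are nearly disjoint, $\tilde O(m/T)$ space suffices regardless of the degrees [JK21], and this is optimal [BOV13].

These bounds are polynomial in $m$, so the summary need not fit in cache. Tangwongsan, Pavan and Tirthapura [TPT13] therefore studied the cost of accessing it. They showed how to process a batch of edges in parallel at the cache cost of sorting the batch and the summary. With large batches, their algorithm moves $\tilde O(m)$ words between cache and memory. This leaves a basic question: *how much of that traffic is necessary, and can space and traffic be minimized together?*

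In this paper, we show that they cannot, and we find the exact exponents of the trade-off. To isolate the cost of the summary, we let the algorithm read the stream for free. This is the natural accounting when, for example, edges arrive over a network and the summary resides on disk.

**Basic Approaches:** There are two standard ways to find triangles in a stream. The first stores a small sample and looks up each arriving edge in it [PTTW13, TPT13, JK21]. It can use as little as $\tilde O(m/T)$ space, but it makes $m$ lookups. The second samples vertices by hashing and keeps the induced subgraph [KP17, KKP18]. It rejects most edges without touching memory, but it needs about $m/T^{2/3}$ space.

One might hope to combine their advantages by keeping a filter in cache, compressing the lookups, or sketching many edges together. Our lower bounds cover all such methods.

### 1.1 Contributions

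The main contribution is a lower bound that relates the space $S$ to the traffic $Q$ when the cache holds at most $m/(T\operatorname{polylog}m)$ words. Theorems 4.1–4.4 give the precise statements and parameter ranges.

- **Degree at most $\Delta$.** For $\Delta\ge\log m$ and $m\Delta/T\le S\le m/T^{2/3}$, the trade-off is $SQ^2=\tilde\Theta(m^3/T^2)$. No amount of space brings the traffic below $\tilde\Omega(m/T^{2/3})$.
- **No degree bound.** On graphs of arboricity two with nearly disjoint triangles, the trade-off is $S^2Q=\tilde\Theta(m^3/T^2)$, for $S$ from $m/T$ to about $\min\{m/T^{2/3},(m/T)^{3/2}\}$. At optimal space, the traffic of sorting every batch cannot be improved by more than a polylogarithmic factor.
- **All subgraphs.** In graphs of degree at most $\log m$, the trade-off for a connected pattern $H$ is governed by packings of edges and odd cycles in $H$.
- **Coordination.** If a graph of degree at most $\log m$ is divided among $3\le p\le m/T^{2/3}$ processors and $T\le m/\operatorname{polylog} m$, counting triangles takes $\tilde\Theta(\min\{pm/T,\ m/T^{2/3}\})$ communication, however many rounds are allowed.

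The main technical step replaces what an adaptive algorithm learns about a piece of the stream by a sampling filter with a short description.

### 1.2 Related Work

The closest lower bound is that of Kallaugher, Kapralov and Price [KKP18]. They show that *linear sketches* need $\Omega(m/T^{2/3})$ bits for triangles, and they find the exponent for every connected pattern. Their players speak simultaneously, which excludes adaptive lookups. We borrow their idea of hiding a parity in signs on the edges, which goes back to hidden matching [GKKRW07, VY11]. Our algorithms combine their vertex sampling with the lookups of [PTTW13, JK21] and the batching of [TPT13]. Fischer, Gershtein and Oshman [FGO17] study triangle-freeness in the coordinator model, with lower bounds mostly for simultaneous and one-way protocols.

Our cost model is essentially that of Bender et al. [BFJ+25], who prove I/O lower bounds for maintaining vertex-based sketches. Larsen, Nelson and Nguyen [LNN15] bound the update time of *nonadaptive* turnstile algorithms. Jayaram, Woodruff and Zhou [JWZ24] count state changes and show that, for frequency moments, these can be nearly minimized together with space. We know of no earlier trade-off between space and traffic for unrestricted triangle counting algorithms.

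We use the density-restoring partition of Göös, Pitassi and Watson [GPW17]. Fei, Minzer and Wang [FMW25] use a related decomposition for streaming lower bounds. Replacing a sparse set by a bounded function is in the spirit of dense model theorems [RTTV08].

## 2 Preliminaries and Notation

The stream consists of at most $m$ edges of a simple graph $G$. Each edge arrives once, in adversarial order. Vertex names and memory addresses fit in a word of $\Theta(\log m)$ bits.

Fix a connected graph $H$ with at least two edges, and let $\tau$ be its number of copies in $G$. Fix a constant $0<\varepsilon\le1/3$. Given $m$ and $T\ge1$, an algorithm **counts** $H$ if, with probability at least $2/3$, its output is within $\varepsilon\max\{\tau,T\}$ of $\tau$. An algorithm that needs the usual promise $\tau\ge T$ meets this definition, up to constants, after we append $T$ disjoint copies of $H$.

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log m$ whose exponents depend only on $H$. For a nonnegative matrix $W$, we write $\max W$ for its largest entry and $\|W\|_1$ for the sum of its entries. The Frobenius and nuclear norms satisfy
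$$|\operatorname{tr}P|\le\|P\|_*,\qquad \|P\|_F\le\|P\|_*,\qquad \|PK\|_*\le\|P\|_F\|K\|_F .$$

**Cost Model.** The algorithm has a cache of $M$ words, which includes its control state. It reads and writes memory in lines of $B$ words. Reading the next edge, computing in cache and consulting a random string are free.

The **space** $S$ is the number of words used in cache and memory. The **traffic** $Q$ is the number of words moved between them, so there are $Q/B$ line transfers. Both are worst-case bounds. By aborting when necessary, we may assume that they also hold on invalid streams.

Our streaming results assume that
$$M\le \frac{m}{T\log^c m},\tag{1}$$
where $c$ is a sufficiently large constant depending on $H$. Some such condition is needed: on our hard instances for triangles, the algorithm of [JK21] fits in a cache of $\tilde O(m/T)$ words. For the upper bounds only, we also assume $M\ge\max\{B^2,\log^c m\}$.

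## 3 Technical Background

### 3.1 Density-Restoring Partitions

Let $\Omega$ and $F$ be finite sets. A nonempty set $\mathcal Y\subseteq\Omega^F$ is **spread** if a uniform $Y\in\mathcal Y$ satisfies $\Pr[Y_J=y]\le(2/|\Omega|)^{|J|}$ for all $J\subseteq F$ and $y\in\Omega^J$. Its **deficiency** is $D(\mathcal Y)=\log(|\Omega|^{|F|}/|\mathcal Y|)\ge0$.

**Lemma 3.1** (after [GPW17]). *Every $\mathcal Y$ has a partition into parts with distinct labels $(J,y)$ such that the part labeled $(J,y)$ satisfies $Y_J=y$ and is spread on $F\setminus J$. With probability at least $1-\delta$, the part containing a uniform $Y$ has a deficiency $D'$ on $F\setminus J$ satisfying $D'+|J|\le D(\mathcal Y)+\log(1/\delta)$.*

*Proof.* In the set that remains, choose a maximal $J$, possibly empty, for which some $y$ has $\Pr[Y_J=y]\ge(2/|\Omega|)^{|J|}$. Remove the part with $Y_J=y$ and repeat. Maximality makes each part spread on $F\setminus J$. If a fraction $q$ of $\mathcal Y$ remained when a part was chosen, then $D'+|J|\le D(\mathcal Y)+\log(1/q)$. The parts with $q\le\delta$ have total probability at most $\delta$. ∎

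### 3.2 Tail Bounds

A random variable $X\in[0,1]$ satisfies
$$\mathbb E\,e^{X-2\mathbb EX}\le1\qquad\text{and}\qquad\mathbb E\,e^{\mathbb EX/2-X}\le1.\tag{2}$$
Both inequalities extend to sums, with each mean replaced by the conditional mean given the past.

We also use a **weighted union bound**. Suppose that objects $K$ have a prefix-free code with lengths $|K|$, and that $\mathbb E\,e^{Z_K}\le1$ for each $K$. By Markov's and Kraft's inequalities, with probability at least $1-\delta$ we have $Z_K\le|K|+\ln(1/\delta)$ for all $K$ at once.

### 3.3 Parallel Primitives

When $M\ge B^2$, we can sort or scan $r\ge M$ records cache-obliviously with $\tilde O(r)$ traffic and polylogarithmic depth [BGS10]. As in [TPT13], batched lookups and joins reduce to these operations.

## 4 Space Versus Traffic

This section states the results and proves the lower bounds. Section 5 gives the algorithms. We say that *the optimal traffic is $\tilde\Theta(f)$* if every algorithm with space $S$ has traffic $\tilde\Omega(f)$, and some algorithm with space $\tilde O(S)$ has traffic $\tilde O(f)$. Theorems 4.1–4.3 use the cache assumptions of Section 2.

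**Theorem 4.1.** *Consider triangle counting in graphs of maximum degree at most $\Delta$, where $\Delta\ge\log m$. For $m\Delta/T\le S\le m/T^{2/3}$, the optimal traffic is $\tilde\Theta\big(m^{3/2}/(T\sqrt S)\big)$. For every $S$, the traffic is $\tilde\Omega(m/T^{2/3})$.*

**Theorem 4.2.** *Consider triangle counting in graphs of arboricity at most two in which each vertex lies in at most $\log m$ triangles. For*
$$m/T\le S\le\min\{m/T^{2/3},\ (m/T)^{3/2}/\log^c m\},$$
*the optimal traffic is $\tilde\Theta\big(m^3/(T^2S^2)\big)$.*

A **packing** in $H$ is a nonempty collection of vertex-disjoint edges and odd cycles. Give a single edge weight $S/m$, and a cycle of length $2k+1$ weight $(S/m)^{k/2}(Q/m)^{(k+1)/2}$. Let $\mu_H(S,Q)$ be the minimum, over all packings, of the product of these weights.

**Theorem 4.3.** *Consider counting $H$ in graphs of maximum degree at most $\log m$, and let $M\le S\le Q\le m$. If space $S$ and traffic $Q$ suffice, then $T\mu_H(S,Q)=\tilde\Omega(1)$. Conversely, if $T\mu_H(S,Q)\ge1$, then space $\tilde O(S)$ and traffic $\tilde O(Q)$ suffice.*

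At $Q=m$, the exponent of $S/m$ in $\mu_H$ is the matching number of $H$. At $Q=S$, it is the fractional matching number, which also governs linear sketches [KKP18].

**Theorem 4.4.** *Let $T\le m/\log^c m$ and $3\le p\le m/T^{2/3}$. Suppose the edges of a graph of maximum degree at most $\log m$ are partitioned adversarially among $p$ processors. Each has unbounded memory and a private channel to a coordinator. With any number of rounds, counting triangles has communication complexity $\tilde\Theta(\min\{pm/T,\ m/T^{2/3}\})$.*

### 4.1 Proof Overview

All four lower bounds come from one communication game.

Fix $\ell\ge3$ and disjoint vertex classes $V_1,\dots,V_\ell$ of sizes $n_i\le N^{O(1)}$, with indices taken modulo $\ell$. An **item of type $i$** is a pair in $V_i\times V_{i+1}$ together with a sign $\pm1$. The input is a list of $N$ items of each type.

Under the distribution $P_0$, all items are independent and uniform. For $z=\pm1$, the distribution $P_z$ plants one cycle. It chooses uniform vertices $v_i\in V_i$ and uniform positions $j_i$. It then replaces item $j_i$ of list $i$ by $(v_i,v_{i+1},x_i)$, where the signs are uniform subject to $\prod_i x_i=z$.

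Each type is **early** or **late**.

- An early list belongs to one player. In increasing order of type, each early player reads a blackboard and writes at most $s$ bits on it.
- A late list is divided by position among $p$ players, each holding $O(N/p)$ items. These players cannot see the board.
- A coordinator reads the board and then talks to the late players over private channels, in any order, exchanging at most $C$ bits in total. Each bit that a late player sends depends only on its items and its own conversation.

The protocol is deterministic. Its **advantage** is the total variation distance between the laws of $(\text{transcript},(j_i),(v_i))$ under $P_{+1}$ and $P_{-1}$. Within the game, $\tilde O$ hides powers of $\log N$.

**Proposition 4.5.** *Let $s\ge1$ and $1\le p\le C$, with $s,C=\tilde O(N)$ and $p=O(N)$.*

*(a) Suppose that all classes have size $n$, where $N\le n=\tilde O(N)$, and that the early types are $2,4,\dots,2k$, where $0\le2k<\ell$. Then the advantage is*
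$$\tilde O\left(\Big(\frac sN\Big)^{k/2}\Big(\frac CN\Big)^{(\ell-k)/2}+\frac C{pN}\right).$$

*(b) Suppose that $\ell=3$, $n_1=n_2=n$, $n_3=g\le N$, and that types $2$ and $3$ are early. Then the advantage is*
$$\tilde O\left(\frac sN\sqrt{\frac{C+g}N}+\frac C{pN}\right).$$

The difficulty is that a late player can choose which edges to report after learning about other players' edges. The term $C/(pN)$ bounds the benefit of doing so. The proof has three steps.

**Step 1:** Bound the advantage by the trace of a product of posterior matrices.

**Step 2:** Replace each late player by a filter with small entries and a short description.

**Step 3:** Show that the early players cannot align their matrices with any such filters.

We work under $P_0$. "With high probability" means with failure probability $N^{-c'}$, where $c'$ is as large a constant as we wish. All matrices and traces below are always bounded by a fixed power of $N$, so these failures are negligible in expectations.

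### 4.2 Step 1: Expose Edges and Bound the Advantage

Each player has a set of **free** positions, initially all of its positions. Whenever it sends a bit, we restrict its possible inputs to those consistent with that bit and apply Lemma 3.1. We record the label $(J,y)$ of the part containing its input. The items at $J$ become **exposed** and are no longer free. We call this a **move**. The labels are used only in the analysis.

A player's **history** is its conversation together with its labels. Given all histories so far, the players' inputs are independent, and each player's free items are uniform on a spread set. For a late player, that set depends only on its own history.

A bit with conditional probability $q$ raises the deficiency by $\log(1/q)$, which is $O(\log N)$ with high probability. Hence, by Lemma 3.1, with high probability every player $u$ ends with a deficiency $D_u$ satisfying
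$$D_u+\#\{\text{exposed items of }u\}\le O(\log N)\cdot\#\{\text{bits sent by }u\}.\tag{3}$$

Let $h$ denote all the final histories. Write item $j$ of type $i$ as $(e_{ij},x_{ij})$, and define $V_i\times V_{i+1}$ matrices by
$$\varphi_{ij}(e)=\mathbb E\big[x_{ij}\mathbf 1\{e_{ij}=e\}\mid h\big],\qquad A_i(e)=\sum_j|\varphi_{ij}(e)|.$$

**Lemma 4.6.** *The advantage is at most $N^{-\ell}\big(\prod_i n_i\big)\,\mathbb E\operatorname{tr}(A_1\cdots A_\ell)$.*

*Proof.* Given the positions $j$ and vertices $v$, the distribution $P_z$ is $P_0$ conditioned on an event $\mathcal E_z$ of probability $\frac12\prod_i n_i^{-2}$. Thus
$$P_z(h,j,v)=2N^{-\ell}\Big(\prod_i n_i\Big)P_0(h)\,P_0(\mathcal E_z\mid h).$$
Different types belong to different players, so conditional independence gives
$$P_0(\mathcal E_{+1}\mid h)-P_0(\mathcal E_{-1}\mid h)=\prod_i\varphi_{ij_i}(v_i,v_{i+1}).$$
Sum the absolute values over $h,j,v$ and divide by two. ∎

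Write $A_i=X_i+\Gamma_i$, where $X_i$ counts the exposed items on each pair and $\Gamma_i$ comes from the free positions. Let $\Gamma_u$ be the part of $\Gamma_i$ due to player $u$. For the type under discussion, put $\pi=1/(n_in_{i+1})$ and $\rho=N\pi$. There are $2/\pi$ possible items of this type.

**Lemma 4.7.** *A player with $L$ items has $\max\Gamma_u\le L\pi$ and $\|\Gamma_u\|_F^2\le4L\pi D_u$.*

*Proof.* By spreadness, the law $f_j$ of a free item gives each value probability at most $\pi$. This proves the first claim. Taylor's theorem shows that the divergence of $f_j$ from uniform, in nats, is at least $\|f_j-\pi/2\|_2^2/(2\pi)$. This is at least $\|\varphi_{ij}\|_F^2/(4\pi)$. By subadditivity of entropy, these divergences sum to at most $D_u$. Now apply Cauchy–Schwarz. ∎

### 4.3 Step 2: Replace Late Players by Filters

We would like to replace the items exposed in a move by their conditional expectation. A single move can expose many correlated items, however, so this replacement does not have the tail bound we need. The next lemma lets the replacement depend on the outcome while keeping its entries small.

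**Lemma 4.8.** *Let $0<\pi\le1$ and $|U|\le N^{O(1)}$. Let $I\subseteq U$ be random, with $\Pr[J\subseteq I]\le\pi^{|J|}$ for all $J$. For some $R=O(\log^2N)$ that does not depend on the law of $I$, there are a set $I^*\subseteq I$ and a vector $\kappa\in[0,e^2R\pi]^U$, both functions of $I$, such that:*

1. *with high probability, $I^*=I$ and $\|\kappa\|_1=\tilde O(|I|+1)$;*
2. *$\mathbb E\,\kappa(a)=\Pr[a\in I^*]$ for every $a\in U$;*
3. *for every $w\in[0,1]^U$, writing $w(I^*)=\sum_{a\in I^*}w(a)$,*
$$\mathbb E\exp\big((w(I^*)-2\langle w,\kappa\rangle)/R\big)\le1.$$

*Proof.* Order $U$ and put $I_0=I$. For $r=1,\dots,R$, define
$$\lambda_r(a)=\Pr\big[a\in I_{r-1}\ \big|\ I_{r-1}\cap\{a':a'<a\}\big].$$
Call $a$ *light* in round $r$ if $\lambda_r(a)\le e^2\pi$. Let $\kappa_r$ equal $\lambda_r$ on light elements and zero elsewhere. Let $E_r$ be the set of light elements of $I_{r-1}$, and let $I_r=I_{r-1}\setminus E_r$. Finally, put $I^*=\bigcup_rE_r$ and $\kappa=\sum_r\kappa_r$.

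Property 2 is immediate. Revealing $I_{r-1}$ in order and applying (2) gives
$$\mathbb E\,e^{w(E_r)-2\langle w,\kappa_r\rangle}\le1,\qquad \mathbb E\,e^{\|\kappa_r\|_1/2-|E_r|}\le1.$$
The first inequality gives property 3 by convexity. The second gives $\|\kappa\|_1\le2|I|+O(R\log N)$ with high probability.

It remains to show that $I_R$ is empty with high probability. Put $b_r=\mathbb E|I_r|$. Since $I_{r-1}\subseteq I$, we have $\Pr[I_{r-1}=J]\le\pi^{|J|}$. The entropy of $I_{r-1}$ is therefore at least $b_{r-1}\ln(1/\pi)$. By the chain rule, it is at most $\sum_a\mathbb E[\lambda_r(a)\ln(e/\lambda_r(a))]$. Since $\sum_a\mathbb E\lambda_r(a)=b_{r-1}$, we get
$$0\le\sum_a\mathbb E\Big[\lambda_r(a)\ln\frac{e\pi}{\lambda_r(a)}\Big].$$
The terms that are not light contribute at most $-b_r$. For the light terms, use $x\ln(e/x)\le x\ln(1/\eta)+\eta$, which holds for all $\eta>0$. With $\beta=\ln(1/\eta)$, this yields $b_r\le\beta(b_{r-1}-b_r)+\eta|U|$, or
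$$b_r-\eta|U|\le\frac{\beta}{1+\beta}\big(b_{r-1}-\eta|U|\big).$$
Take $\eta$ to be a sufficiently small inverse power of $N$. After $R=O(\log^2N)$ rounds, $b_R\le2\eta|U|$. ∎

**Constructing the filters.** Consider move $t$, made by a late player $u$. Let $I_t$ be the set of (position, item) pairs that it exposes. By spreadness, the law of $I_t$ given the past satisfies the hypothesis of Lemma 4.8. This law depends only on $u$'s history, and hence so do the resulting $I_t^*$ and $\kappa_t$.

Sum $\kappa_t$ over the moves of $u$, over positions and over signs, to obtain a matrix $\Lambda_u$. The **filter** of $u$ is
$$K_u=p(\Gamma_u+\Lambda_u).$$
Encode the name and final history of $u$ in a prefix-free code, using $O(\log N)$ bits for the name and for each communicated bit or exposed item. This encoding determines $K_u$, and we write $|K_u|$ for its length.

**Lemma 4.9.** *With high probability, the following hold for each late type, where averages are over its $p$ players:*
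$$\max K_u=\tilde O(\rho)\ \text{ for all }u,\qquad \operatorname{avg}_u\|K_u\|_F^2=\tilde O(C\rho),\qquad \operatorname{avg}_u|K_u|=\tilde O(C/p).$$

*Proof.* Fix a (position, item) pair $a$. By property 2, the expected future increase of $\sum_t\kappa_t(a)$, from any point on, is at most the probability that $a$ is exposed later. By spreadness, this is at most $\pi$. A further increase of more than $2\pi$ therefore has probability at most $1/2$. One move adds at most $e^2R\pi$, so
$$\Pr\Big[\sum_t\kappa_t(a)>r(e^2R+2)\pi\Big]\le2^{-r}.$$
Taking $r=O(\log N)$ gives $\max\Lambda_u=\tilde O(\rho/p)$ for all $u$. Together with Lemma 4.7, this proves the first bound.

By property 1 and (3), $\sum_u\|\Lambda_u\|_1=\tilde O(C)$. Hence $\sum_u\|\Lambda_u\|_F^2=\tilde O(C\rho/p)$. Lemma 4.7 and (3) give the same bound for $\sum_u\|\Gamma_u\|_F^2$, which proves the second claim. The third follows from (3) and $p\le C$. ∎

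The **catalog** consists of the filters of all possible final histories that obey the first bound of Lemma 4.9. It depends on the protocol but not on the input.

Let $\bar K_i$ be the average of the actual filters of type $i$, and let $\mathcal L$ be the set of late types. For $J\subseteq\mathcal L$, let $\Phi_J$ be the trace of the product whose $i$th factor is $A_i$ for early $i$, $X_i$ for $i\in J$, and $\bar K_i$ otherwise. Since $\Gamma_i\le\bar K_i$ entrywise,
$$\operatorname{tr}(A_1\cdots A_\ell)\le\sum_{J\subseteq\mathcal L}\Phi_J.\tag{4}$$

In case (a), with high probability every vertex meets $O(\log N)$ items. All the matrices $A_i$, $X_i$ and catalog filters then have row and column sums $\tilde O(1)$. It follows that
$$\text{a product of at most $\ell$ of them that includes a filter has entries }\tilde O(1/N).\tag{5}$$

**Lemma 4.10.** *In case (a), $\mathbb E\operatorname{tr}(A_1\cdots A_\ell)\le O(\mathbb E\Phi_\emptyset)+\tilde O(C/(pN))$. In case (b), it is at most $2\mathbb E\Phi_\emptyset$ plus a negligible term.*

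*Proof.* Fix a nonempty $J$ and a tuple $\mathbf K$ of catalog filters, one for each type in $\mathcal L\setminus J$. Let $\Phi_J(\mathbf K)$ use these filters in place of the $\bar K_i$.

Follow this trace as the late players move and the matrices $X_i$ grow from zero. A move $t$ of type $i\in J$ increases it by $W_t(I_t)$. Here $W_t$ is the transpose of the cyclic product of the other $\ell-1$ factors, and an item receives the weight of its pair. The matrix $W_t$ is known before the move, and it is entrywise at most the corresponding final product. Therefore, summing over moves with types in $J$,
$$\Phi_J(\mathbf K)=\sum_tW_t(I_t),\qquad \sum_t\langle W_t,\kappa_t\rangle\le\sum_{i\in J}\Phi_{J\setminus\{i\}}(\mathbf K,\bar K_i).$$

If $J=\mathcal L$, the tuple is empty. Properties 1 and 2 give $\mathbb E\Phi_{\mathcal L}\le\sum_i\mathbb E\Phi_{\mathcal L\setminus\{i\}}$, up to a negligible term. With (4), this settles case (b).

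Now consider case (a) with $J\ne\mathcal L$. Let $\theta=\tilde O(1/N)$ be the bound in (5), and put $w_t=\min\{W_t/\theta,1\}$. By property 3,
$$\mathbb E\exp\Big(\frac1R\sum_t\big(w_t(I_t^*)-2\langle w_t,\kappa_t\rangle\big)\Big)\le1.$$
With high probability, no truncation occurs and $I_t^*=I_t$ for all $t$. The weighted union bound then gives, with high probability and for all $\mathbf K$ at once,
$$\Phi_J(\mathbf K)\le2\sum_{i\in J}\Phi_{J\setminus\{i\}}(\mathbf K,\bar K_i)+\tilde O(|\mathbf K|/N).$$
In particular, this holds for the actual filters. Average over an independent uniform player of each type in $\mathcal L\setminus J$. By multilinearity and Lemma 4.9,
$$\Phi_J\le2\sum_{i\in J}\Phi_{J\setminus\{i\}}+\tilde O(C/(pN)).$$
Induction on $|J|$ and (4) finish the proof. ∎

### 4.4 Step 3: Bound the Early Players

**Lemma 4.11.** *Let $i$ be an early type. For each tuple $\mathbf K$ of catalog filters, let $W_{\mathbf K}$ be a nonnegative matrix determined by $\mathbf K$ and the inputs of the preceding early players. With high probability, for all $\mathbf K$,*
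$$\langle W_{\mathbf K},A_i\rangle=\tilde O\big(\sqrt{s\rho}\,\|W_{\mathbf K}\|_F+|\mathbf K|\max W_{\mathbf K}\big).$$

*Proof.* Condition on the preceding inputs, and let $W=W_{\mathbf K}\neq0$. Lemma 4.7 and (3) give $\|\Gamma_i\|_F=\tilde O(\sqrt{s\rho})$, which bounds $\langle W,\Gamma_i\rangle$.

Put $\theta=\|W\|_F\sqrt{\rho/s}$. The exposed items of weight at most $\theta$ contribute $\tilde O(s\theta)$. The total weight of *all* items heavier than $\theta$ is a sum of independent terms with mean at most $\rho\|W\|_F^2/\theta=s\theta$. Divide these terms by $\max W$, and apply (2) and the weighted union bound. ∎

*Proof of Proposition 4.5(a).* Fix a tuple $\mathbf K=(K_i)_{i\in\mathcal L}$. Build the product from left to right, starting with $P=K_1$. To append a late factor, use $\|PK_i\|_*\le\|P\|_F\|K_i\|_F$.

Every early factor is followed by a late one, and we append the two together. Let $W(a,b)$ be the Euclidean norm of column $a$ of $P$ times that of row $b$ of $K_{i+1}$. Expanding into rank-one matrices gives $\|PA_iK_{i+1}\|_*\le\langle W,A_i\rangle$. We have $\|W\|_F=\|P\|_F\|K_{i+1}\|_F$, and $\max W=\tilde O(1/N)$ by (5). Since $\rho\le1/N$, Lemma 4.11 gives
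$$\|PA_iK_{i+1}\|_*=\tilde O\big(\sqrt{s/N}\,\|P\|_F\|K_{i+1}\|_F+|\mathbf K|/N\big).$$
The multipliers $\sqrt{s/N}$ and $\|K_i\|_F$ are all $\tilde O(1)$. Hence, with high probability and for all $\mathbf K$,
$$\Phi_\emptyset(\mathbf K)=\tilde O\Big((s/N)^{k/2}\prod_{i\in\mathcal L}\|K_i\|_F+|\mathbf K|/N\Big).$$
Average over the actual filters using Lemma 4.9, and apply Lemmas 4.10 and 4.6. The normalizing factor $(n/N)^\ell$ is $\tilde O(1)$. ∎

*Proof of Proposition 4.5(b).* Call the vertices of $V_3$ *centers*. Put $d=N/g$, and let $\rho=N/n^2$ be the density of the late type. Both early types have density $d/n$. With high probability, the column sums of $A_2$ and the row sums of $A_3$ are $\tilde O(d)$.

Fix a catalog filter $K$. Divide $V_2$ into $O(\log N)$ groups according to the norms of the columns of $K$. One group has norms at most $\|K\|_F/\sqrt n$. Within each other group, the norms agree up to a factor of two. The largest norm $\nu_U$ in a group $U$ satisfies
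$$|U|\nu_U^2\le4\|K\|_F^2,\qquad \nu_U^2=\tilde O(n\rho^2).$$

Put $t_U=8(d|U|/n+\log N)$. Call a type-2 item from $U$ *crowded* if more than $t_U$ items join $U$ to its center. If exactly $y>0$ items from $U$ are crowded, they occupy at most $y/t_U$ centers. There are at most $g^{y/t_U}\le2^{y/8}$ such sets of centers. Each set receives at most $y/8$ items from $U$ in expectation. The event therefore has probability at most $2^{y/8}(e/8)^y\le2^{-y}$. By Kraft's inequality, with high probability every $K$ has only $\tilde O(|K|)$ crowded items.

Write $A_2=A'+A''$, where $A''$ counts the crowded exposed items. Then
$$\operatorname{tr}(KA''A_3)=\tilde O(|K|d\rho).$$
Let $X_U$ count the other exposed items from $U$. Its column sums are at most $t_U$ and its total is $\tilde O(s)$, so $\|KX_U\|_F^2=\tilde O(\nu_U^2t_Us)$. Also $\|K\Gamma_2\|_F=\tilde O(\sqrt{sd/n}\,\|K\|_F)$ by Lemma 4.7. Adding these bounds gives
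$$\|KA'\|_F=\tilde O\big(\sqrt{sd/n}\,\|K\|_F+\rho\sqrt{sn}\big).$$
Moreover, $\max(KA')=\tilde O(d\rho)$. Apply Lemma 4.11 to type 3 with $W_K=(KA')^{\mathsf T}$ to get
$$\operatorname{tr}(KA_2A_3)=\tilde O\Big(\frac{sd}n\|K\|_F+s\rho\sqrt d+|K|d\rho\Big).$$
Average using Lemma 4.9, and apply Lemmas 4.10 and 4.6. The normalizing factor is $n^2g/N^3=1/(dN\rho)$. The three terms become $(s/N)\sqrt{C/N}$, $(s/N)\sqrt{g/N}$ and $C/(pN)$. ∎

### 4.5 Cost Analysis

We now derive the lower bounds. We may assume $M\le S\le Q\le m$. This is a hypothesis of Theorem 4.3. In Theorems 4.1 and 4.2, the claimed bounds lie between $m/T^{2/3}$ and $m$. So the case $Q>m$ is trivial, and raising $Q$ to $M$ is harmless by (1). Finally, we use $S$ only to describe the algorithm's state in $\tilde O(S)$ bits. The cache and the list of memory writes also describe that state, so we may replace $S$ by $\min\{S,Q\}$.

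**Simulating the algorithm.** Fix its random string. Turn the lists into a stream, with the early types first, by keeping the items of sign $+1$. Each early player runs the algorithm on its list and writes the resulting state on the board.

Cut each late list into $p=\lceil Q/M\rceil$ consecutive pieces. The coordinator holds the memory. It sends the cache to each late player in turn, serves that player's memory accesses, and takes the cache back. This is a protocol with
$$s=\tilde O(S),\qquad C=\tilde O(Q+pM)=\tilde O(Q),\qquad C/p=\tilde O(M).\tag{6}$$
Its transcript determines the final state. The simulation works from any initial state, and with any fixed extra items interspersed.

**The hard streams.** Fix a packing $\mathcal P$ in $H$, and put
$$N_0=\lfloor m/|E(H)|\rfloor,\qquad T'=\lceil T\log m\rceil\le N_0/2,\qquad n=N_0\lceil\log^2m\rceil.$$
We plant $T'$ copies of $H$. The stream has one segment for each member of $\mathcal P$, and only items of sign $+1$ become edges.

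- A cycle of length $2k+1$ has vertex classes of size $n$, and a list of $N_0$ items for each of its edges. Its types $2,4,\dots,2k$ come first. Each copy independently picks a uniform vertex in every class. The copies place their edges at distinct random positions of each list. All other items are uniform.
- A single edge has a fixed list of $N_0$ disjoint pairs with uniform signs. The copies take distinct random positions in it.

Each copy uses fresh vertices for the rest of $H$. Below we specify the signs of the planted items and the treatment of the edges outside $\mathcal P$.

**Claim 4.12.** *Suppose that all items and all edges of the planted copies are included. With probability $1-o(1)$, no edge repeats, all degrees are at most $\log m$, and there are at most $T/4$ unplanted copies of $H$.*

*Proof.* The expected number of repeats is $O(N_0^2/n^2)=o(1)$. Call a planted copy or an unplanted cycle item an *object*. Objects choose their cycle-class vertices independently and share no other vertices. A vertex meets $o(1)$ objects in expectation if it lies in a cycle class, and at most one otherwise. A Chernoff bound gives the degree claim.

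The expected number of connected families of $r\ge2$ objects that contain a planted copy is $O(T'(N_0/n)^{r-1})=o(T)$. Only $r\le|E(H)|$ matters, and each family contains $O(1)$ copies of $H$.

Unplanted items in single-edge lists are isolated. Any remaining copy thus consists of unplanted cycle items. In that case $H$ has a cycle, and the expected number of such copies is $O\big(n^{|V(H)|}(N_0/n^2)^{|E(H)|}\big)=o(1)$. Apply Markov's inequality. ∎

We define two distributions, indexed by $z=\pm1$. For $z=+1$, each planted copy will be complete independently with constant probability, so $\tau\ge T$ with probability $1-o(1)$. For $z=-1$, no planted copy will be complete, so $\tau\le T/4$ with probability $1-o(1)$. A counting algorithm therefore distinguishes them with advantage $1/3-o(1)$, for some fixed random string.

**Case 1: $\mathcal P$ contains every edge of $H$.** Then $H$ is an odd cycle. Give each planted copy uniform signs with product $z$. Change these products one copy at a time. Once the other copies are fixed, each change is an instance of the game with $N=N_0-T'+1$. By (6) and Proposition 4.5(a),
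$$T\cdot\big(\operatorname{weight}(\mathcal P)+M/m\big)=\tilde\Omega(1).\tag{7}$$

**Case 2: some edge of $H$ is outside $\mathcal P$.** Make all signs independent and uniform. Let $Z_r$ be the product of the signs of copy $r$. After the segments, append the missing edges of exactly those copies with $Z_r=z$.

Let $\sigma$ be the state after the segments, and let $\mathrm{loc}$ record all planted positions and vertices. The output is a fixed function of $(\sigma,\mathrm{loc},zZ)$. The vector $Z$ is uniform and independent of $\mathrm{loc}$. Pinsker's inequality and the chain rule therefore give
$$\Omega(1)\le \mathrm I(Z;\sigma\mid\mathrm{loc})\le\sum_r \mathrm I(Z_r;\sigma\mid\mathrm{loc},\text{signs of the other copies}).$$

Fix $r$ and all the other copies. Reveal the location of copy $r$ and the state after every segment. Given these, the segments are independent. The conditional mean of $Z_r$ is thus $\prod_a\beta_a$, where $\beta_a$ is the conditional mean of its sign product in segment $a$. The $r$th term above is at most $\mathbb E\prod_a\beta_a^2$.

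We bound $\mathbb E\beta_a^2$ given everything before segment $a$.

- For a cycle, $\mathbb E\beta_a^2\le\mathbb E|\beta_a|$, which is at most the advantage in the game. This is $\tilde O(\operatorname{weight}(a)+M/m)$.
- For a single edge, the state carries $\tilde O(S)$ bits about $N$ independent signs, and the planted position is uniform among them. Pinsker's inequality gives $\mathbb E\beta_a^2=\tilde O(S/m)$.

These bounds multiply. All weights are at most one, so we again obtain (7).

**Theorems 4.1 and 4.3.** By (1), the term $TM/m$ in (7) is too small to matter. Since $\mathcal P$ was arbitrary, $T\mu_H(S,Q)=\tilde\Omega(1)$. For a triangle, this gives $\min\{S,Q\}\,Q^2=\tilde\Omega(m^3/T^2)$, which contains both lower bounds of Theorem 4.1.

**Theorem 4.2.** Use Case 1 for a triangle, now with class sizes $m^3,m^3,T'$ and with types 2 and 3 first. With probability $1-o(1)$, different objects share no vertex of $V_1\cup V_2$, and each center lies in at most $\log m$ planted copies. The centers form an independent set and all other vertices have degree at most two. So the graph is simple, has arboricity at most two, and contains only planted triangles.

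Proposition 4.5(b) and (1) give $S^2(Q+T)=\tilde\Omega(m^3/T^2)$. The hypothesis on $S$ gives $S^2T\le m^3/(T^2\log^{2c}m)$, and the bound on $Q$ follows.

**Theorem 4.4.** Suppose that a protocol uses at most $C$ bits, where $1\le C\le m$. Use Case 1 for a triangle, with all types late. Divide each list among $p'=\min\{\lfloor p/3\rfloor,C\}$ processors, and let the coordinator simulate the others. Proposition 4.5(a) with $k=0$ gives
$$T\big((C/m)^{3/2}+C/(p'm)\big)=\tilde\Omega(1).$$
If $p'=C$, the second term contributes $T/m$, which is too small to matter. In either case, $C=\tilde\Omega(\min\{m/T^{2/3},pm/T\})$. ∎

## 5 Matching Algorithms

We treat each of the constantly many arrival orders of $E(H)$ separately. For each $v\in V(H)$, a separate pairwise independent hash function selects vertices of $G$ at rate $q_v$, rounded up to a power of two. We count the embeddings that arrive in the given order and map every $v$ to a vertex selected for $v$, and we divide by $\prod_vq_v$. Summing over orders and dividing by $|\operatorname{Aut}(H)|$ gives an unbiased estimate of $\tau$.

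In each case below, $\prod_vq_v\ge1/T$ and the variance is $\tilde O(\tau T)$. Averaging $\tilde O(1)$ independent estimates therefore suffices. We bound expected costs and abort if they are exceeded by a large constant factor.

An arriving edge is a **candidate** for $uv\in E(H)$ if its endpoints are selected for $u$ and $v$. This test runs in cache. Candidates and their arrival times go into a buffer of size $S$. When the buffer fills, and at the end of the stream, we process it with a constant number of sorts and scans of $\tilde O(S)$ records. Up to polylogarithmic factors, the traffic is thus $S$ plus the number of candidates. Each buffer is processed cache-obliviously in polylogarithmic depth.

**Theorem 4.1.** For the order $ab,bc,ca$, put $q_a=q_b=\sqrt{S/m}$ and $q_c=m/(TS)\ge q_a$. There are $O(m^{3/2}/(T\sqrt S))$ candidates. Keep the $O(S)$ candidates for $ab$, and the wedges that they form with later candidates for $bc$. There are $O(m\Delta/T)=O(S)$ such wedges. Match the candidates for $ca$ against earlier wedges by sorting on endpoints and time.

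Pairs of embeddings that agree on three, two and one vertices contribute $O(\tau T)$, $O(\tau\Delta m/S)$ and $O(\tau\Delta^2\sqrt{m/S})$ to the variance. Each is $O(\tau T)$ in the stated range of $S$.

**Theorem 4.2.** Put $q_a=q_c=m/(TS)$ and $q_b=TS^2/m^2$. Keep all $O(S)$ candidates for $ab$ and $bc$. There are $O(m^3/(T^2S^2))$ candidates for $ca$. For each one, list the kept edges of the appropriate type at the endpoint that has fewer, and look up the third edge.

Bounded arboricity gives $\sum_{xy\in E(G)}\min\{\deg x,\deg y\}=O(m)$ [CN85]. The expected total number of these lookups is therefore $O(mq_aq_bq_c)=O(m/T)$. Each triangle meets $O(\log m)$ others, which gives the variance bound.

**Theorem 4.3.** Call an edge of $H$ *initial* if no adjacent edge precedes it. The initial edges form a matching. Maximize $\prod_vq_v$ over rates in $(0,1]$, subject to $q_uq_v\le S/m$ on initial edges and $q_uq_v\le Q/m$ on the others.

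After taking logarithms, this is a linear program whose dual is a weighted fractional matching problem. The dual has an optimum with value $1$ on single edges and $1/2$ on odd cycles, all vertex-disjoint [Bal65]. A cycle of length $2k+1$ contains at most $k$ initial edges, and $S\le Q$. Hence $\prod_vq_v\ge\mu_H(S,Q)\ge1/T$.

There are $O(Q)$ candidates. Within each buffer, process the edges of $H$ in order. Keep all candidates for initial edges. Keep any other candidate if it agrees, at the shared vertex, with a kept candidate for an earlier adjacent edge. By induction, this retains every edge of every embedding that we must count. The degree bound implies that $\tilde O(S)$ edges are kept, and that joining them at the end along a connected order of $E(H)$ produces $\tilde O(S)$ records. It also implies that each embedding meets $\tilde O(1)$ others, which gives the variance bound.

**Theorem 4.4.** One protocol sends all candidates to the coordinator, with every rate equal to $T^{-1/3}$. It costs $\tilde O(m/T^{2/3}+p)$. The other samples edges at rate $\tilde O(1/T)$, sends the sample to every processor, and collects all adjacent edges. It finds every triangle through a sampled edge and costs $\tilde O(pm/T)$. Use the cheaper of the two. ∎

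## 6 Conclusion

When the summary does not fit in cache, the smallest summaries for triangle counting are polynomially more expensive to maintain than larger ones. In the settings studied here, we determined this cost up to polylogarithmic factors, and hashing followed by batched sorting attains it.

Our bounds do not decide whether the logarithmic factor in the cost of sorting is necessary. The trade-off for general patterns without a degree bound also remains open.

## References

- [Bal65] M. Balinski. Integer programming: methods, uses, computation. *Management Science*, 1965.
- [BFJ+25] M. Bender, M. Farach-Colton, R. Jacob, H. Komlós, D. Tench, E. West. The case for external graph sketching. arXiv:2504.17563, 2025.
- [BGS10] G. Blelloch, P. Gibbons, H. Simhadri. Low depth cache-oblivious algorithms. SPAA 2010.
- [BOV13] V. Braverman, R. Ostrovsky, D. Vilenchik. How hard is counting triangles in the streaming model? ICALP 2013.
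- [CN85] N. Chiba, T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.*, 1985.
- [FGO17] O. Fischer, S. Gershtein, R. Oshman. On the multiparty communication complexity of testing triangle-freeness. arXiv:1705.08438, 2017.
- [FMW25] Y. Fei, D. Minzer, S. Wang. Multi-pass streaming lower bounds for approximating Max-Cut. FOCS 2025.
- [GKKRW07] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.
- [GPW17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
- [JK21] R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. arXiv:2105.01785, 2021.
- [JWZ24] R. Jayaram, D. Woodruff, S. Zhou. Streaming algorithms with few state changes. arXiv:2406.06821, 2024.
- [KKP18] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS 2018.
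- [KP17] J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. SODA 2017.
- [LNN15] K. G. Larsen, J. Nelson, H. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. STOC 2015.
- [PTTW13] A. Pavan, K. Tangwongsan, S. Tirthapura, K.-L. Wu. Counting and sampling triangles from a graph stream. *PVLDB*, 2013.
- [RTTV08] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. FOCS 2008.
- [TPT13] K. Tangwongsan, A. Pavan, S. Tirthapura. Parallel triangle counting in massive streaming graphs. CIKM 2013; arXiv:1308.2166.
- [VY11] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.
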